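# A SHORT PROOF OF SCHECHTER'S THEOREM ON GROUP RELAXATION

Claude

*Autonomous unpublished manuscript*

## Abstract

Schechter's theorem concerns approximate group relaxation, ordered by the size of the residuals, for a real symmetric non-singular matrix whose admissible diagonal blocks are positive definite. The groups and norms may vary from step to step. Under a bound on the error of each relaxation and a divergence condition, the process converges from every start exactly when the matrix is positive definite. In that case uniform bounds give a geometric rate.

We prove the whole theorem from one observation: the error and the exact group correction have the same residual on the group being relaxed. The proof needs no lemmas and no estimate of a submatrix or its inverse. Schechter's explicit constants are recovered in a remark.

## Table of Contents

1. Introduction
2. Notation and Definitions
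3. Main Theorem
4. Remarks

Bibliography

## 1. Introduction

Let $A$ be a real symmetric non-singular matrix of order $n>1$, and let $u^*$ be the solution of

$$r(u)\equiv Au-b=0. \tag{1.1}$$

The relaxation method of Gauss and Southwell approaches $u^*$ by repeatedly correcting the unknown whose residual is largest. Temple [10] proved its convergence for positive definite $A$, and Ostrowski [7] admitted over- and underrelaxation. Schechter [9, Theorem 1] allowed a group of unknowns to be corrected approximately, with a new family of groups and a new norm at each step. He also showed that, under his hypotheses, positive definiteness is necessary. For the cyclic process a converse of this kind is due to Reich [8].

Short proofs of geometric convergence for related greedy processes have been given by Griebel and Oswald [2], by Karimi, Nutini and Schmidt [3], and by Nutini, Laradji and Schmidt [5]; see also [1], [6]. The proofs in [2], [3], [5] treat minimization with a fixed family of groups or subspaces, and they contain no converse. Like the proof in [9], they estimate the decrease of the energy by means of constants attached to the groups: extreme eigenvalues of submatrices, coordinate or block Lipschitz constants, or stability constants of a splitting.

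The proof below omits this step. If $e$ is the error and $x$ the exact group correction, then $Ax$ and $Ae$ agree on the chosen group. This fact shows that the energy falls by a fraction of the energy of $x$. It also shows that $Ax$ cannot be much shorter than $Ae$, since it contains the dominant part of $Ae$. Both statements concern vectors of the whole space, so that only the equivalence of fixed norms on that space remains to be used.

The descent principle itself is not new. The energy function and the Pythagorean identity in (3.8) are classical, and the converse and the final infinite product are argued as in [9]. The simplification lies in the estimate for a single step. Remark 1 lists what has been removed.

## 2. Notation and Definitions

We keep the setting of [9]. A *group* is a non-empty proper subset $g$ of $Z=\{1,\dots,n\}$. The corresponding subvector of $u$ and principal submatrix of $A$ are $u_g$ and $A_{gg}$. For a vector $v$ indexed by $g$, the vector $[v]_g\in\mathbb R^n$ equals $v$ on $g$ and vanishes elsewhere. We write

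$$|y|^2=y^Ty,\qquad V(y)=y^TAy .$$

For each $p=0,1,2,\dots$ we are given a *covering* $\pi_p$, that is, a family of $N_p\le N$ groups with union $Z$. We are also given a norm $\|\cdot\|_{(p)}$ and numbers $\eta_p>0$, $0<\tau_p\le1$, with

$$\eta_p\tau_p|y|^2\le\|y\|_{(p)}^2\le\eta_p|y|^2,\qquad y\in\mathbb R^n. \tag{2.1}$$

A *residually ordered process* (r.o.p.) starts from any $u^{(0)}$. At step $p$ it forms $r=Au^{(p)}-b$ and selects $g\in\pi_p$ such that

$$\|[r_h]_h\|_{(p)}\le\|[r_g]_g\|_{(p)}\qquad\text{for all }h\in\pi_p, \tag{2.2}$$

ties being broken by any rule. It then sets

$$u^{(p+1)}=u^{(p)}-\big[(A_{gg}^{-1}+C_p)\,r_g\big]_g . \tag{2.3}$$

The matrix $C_p$ is the error committed in inverting $A_{gg}$. It need not be symmetric and may depend on $r$, $A$ and $g$. The process is *completely convergent* if $u^{(p)}\to u^*$ for all $u^{(0)}$ and $b$.

When $A$ is positive definite, with smallest eigenvalue $\lambda$ and largest eigenvalue $\Lambda$, expansion of $y$ in orthonormal eigenvectors gives

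$$\lambda|y|^2\le V(y)\le\Lambda|y|^2,\qquad \lambda V(y)\le|Ay|^2\le\Lambda V(y). \tag{2.4}$$

## 3. Main Theorem

**Theorem 1** (Schechter). *Let $A$ be real, symmetric and non-singular, and let $A_{hh}$ be positive definite for every group $h$ of every $\pi_p$. Suppose that there are numbers $\delta_p$ such that each step of the r.o.p. satisfies*

$$(C_pr_g)^TA_{gg}(C_pr_g)\le\delta_p\,r_g^TA_{gg}^{-1}r_g, \tag{3.1}$$

*where*

$$0\le\delta_p<1, \tag{3.2}$$

$$\sum_{p=0}^\infty(1-\delta_p)\tau_p=\infty. \tag{3.3}$$

*Then positive definiteness of $A$ is necessary and sufficient for complete convergence.*

*This applies in particular if, for all $p$,*

$$\delta_p\le\delta<1, \tag{3.4}$$

$$\tau_p\ge\tau>0. \tag{3.5}$$

*In that case, for positive definite $A$,*

$$|u^{(p)}-u^*|^2\le\theta\alpha^p|u^{(0)}-u^*|^2,\qquad \theta=\frac\Lambda\lambda,\quad \alpha=1-\frac{(1-\delta)\tau\lambda}{n\Lambda}\in(0,1). \tag{3.6}$$

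(In [9] the estimate is written with a strict sign. That form requires $u^{(0)}\ne u^*$, and then follows from (3.6) on enlarging $\theta$.)

**Proof.** Let $e^{(p)}=u^{(p)}-u^*$. Fix $p$, write $e=e^{(p)}$ and $e'=e^{(p+1)}$, and put

$$x=[A_{gg}^{-1}r_g]_g,\qquad c=[C_pr_g]_g .$$

Then $e'=e-x-c$, we have $V(x)=r_g^TA_{gg}^{-1}r_g\ge0$, and (3.1) reads $V(c)\le\delta_pV(x)$. By the definition of $x$,

$$(Ax)_g=r_g=(Ae)_g. \tag{3.7}$$

In the identity $V(e-y)-V(x-y)=V(e)-V(x)-2y^T(Ae-Ax)$ take $y=x+c$. This vector vanishes outside $g$, so the last term is zero by (3.7). Hence

$$V(e')=V(e)-V(x)+V(c)\le V(e)-(1-\delta_p)V(x)\le V(e). \tag{3.8}$$

*Necessity.* If the process is completely convergent, (3.8) gives $V(e^{(0)})\ge\lim V(e^{(p)})=0$ for every $e^{(0)}$. Thus $A$ is positive semidefinite and, being non-singular, positive definite.

*Sufficiency.* Let $A$ be positive definite. Every index $i$ lies in some $h\in\pi_p$, so (2.1), (2.2) and (3.7) give

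$$\tau_pr_i^2\le\tau_p|r_h|^2\le|r_g|^2\le|Ax|^2. \tag{3.9}$$

Sum over $i$ and apply (2.4) to $e$ and to $x$:

$$\tau_p\lambda V(e)\le\tau_p|Ae|^2\le n|Ax|^2\le n\Lambda V(x).$$

By (3.8) it follows that $V(e')\le(1-w_p)V(e)$, where $w_p=(1-\delta_p)\tau_p\lambda/(n\Lambda)$ lies in $(0,\tfrac12]$. Iterating and using (2.4), we obtain

$$|e^{(p)}|^2\le\frac\Lambda\lambda\,|e^{(0)}|^2\prod_{k<p}(1-w_k).$$

The product is at most $\exp(-\sum_{k<p}w_k)$, which tends to zero by (3.3). Under (3.4) and (3.5) each factor is at most $\alpha$, which gives (3.6). ∎

## 4. Remarks

The proof of Theorem 1 does not depend on this section.

**Remark 1.** Three parts of the argument in [9, Section 3] are no longer needed.

1. The process is not rewritten with iteration matrices of order $n$ or reduced to the case $b=0$.
2. The decrease of $V$ is not computed by multiplying out inflated matrices and cancelling the skew part of $C_p$. It is read off from (3.7).
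3. The form $r_g^TA_{gg}^{-1}r_g$ is not estimated through the spectrum of $A_{gg}$. There are consequently no constants depending on the groups or coverings to be bounded uniformly in $p$.

The third point also separates the proof from those in [2], [3], [5]. The estimate on the groups is replaced by the last inequality of (3.9), which says only that a subvector is no longer than the vector. The inequality $\lambda V(e)\le|Ae|^2$ is retained. It occurs in [9], and it is the quadratic case of the Polyak–Łojasiewicz inequality used in [3], [5].

By the identity in (3.8), hypothesis (3.1) means precisely that the step achieves at least the fraction $1-\delta_p$ of the decrease given by exact relaxation. Lee and Wright [4] use a condition of this form for randomly chosen groups.

**Remark 2.** Theorem 1 of [9] asserts only the existence of $\theta$ and $\alpha$, but its proof yields the reduction factors

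$$1-\frac{(1-\delta_p)\tau_p\lambda}{N_p\Lambda_g}, \tag{4.1}$$

where $\Lambda_g$ is the largest eigenvalue of $A_{gg}$. These may be smaller than $1-w_p$. They too follow from (3.8) and (3.9), once $\Lambda_g$ is admitted.

Let $m_p\le\min(n,N_p)$ be the least number of groups of $\pi_p$ that cover $Z$. Sum the middle inequality of (3.9) over such a set of groups, and apply (2.4) to the matrix $A_{gg}$ and the vector $x_g$. This gives

$$\tau_p|r|^2\le m_p|r_g|^2\le m_p\Lambda_gV(x),$$

whether or not $A$ is definite. If $\sigma$ is the smallest modulus of an eigenvalue of $A$, expansion in eigenvectors gives $\sigma|V(e)|\le|r|^2$. Therefore, by (3.8),

$$V(e')\le V(e)-v_p|V(e)|,\qquad v_p=\frac{(1-\delta_p)\tau_p\sigma}{m_p\Lambda_g}. \tag{4.2}$$

For positive definite $A$ we have $\sigma=\lambda$, so $1-v_p$ is at most (4.1). In particular, (3.6) also holds with Schechter's value $\alpha=1-(1-\delta)\tau\lambda/(N\mu)$, where $\mu$ is the largest $\Lambda_g$ over the groups of all the coverings.

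**Remark 3.** Inequality (4.2) also shows how convergence fails. Assume the hypotheses of Theorem 1, let $A$ be indefinite, and start from any $u^{(0)}$ with $V(e^{(0)})<0$. Then $V(e^{(p)})$ stays negative, and

$$|V(e^{(p)})|\ge|V(e^{(0)})|\prod_{k<p}(1+v_k).$$

Since $m_p\Lambda_g\le n\mu$, the series $\sum v_k$ diverges by (3.3). Hence $|u^{(p)}|\to\infty$.
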